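\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title[Minimax Error and the Cost of Additive Noise]{Minimax Error for Weighted Counting Queries and the Cost of Additive Noise under Pure and Small-$\delta$ Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

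\begin{document}
\begin{abstract}
A vector-valued query is usually made private by adding noise calibrated to its sensitivity vector $\Delta$. We show that this can lose an unbounded factor, whatever the shape of the noise and even on very large datasets. For $d$ counting queries with weights $\Delta_1,\dots,\Delta_d$ on $n$ records, we determine the minimax error over all $(\eps,\delta)$-differentially private mechanisms, up to universal constants and in every absolute norm, whenever $\eps\le1$, $\eps n\ge4$ and $0\le\delta\le1/(\eps n^2)$. Suppose also that $\eps n\ge d$, and fix an $\ell_m$ norm with $m<\infty$. For the worst $\Delta$, the best mechanism that sees only the value of the query then loses a factor of order exactly
\[
\log\Bigl(2+\frac{\min\{d,\log(\eps/\delta)\}}{\log(\eps n)}\Bigr).
\]
In particular, under pure differential privacy, additive noise becomes optimal up to a constant for all $\Delta$ only when $\eps n$ is exponential in $d$. The upper bounds come from a new mechanism, for which we have no efficient implementation. For an arbitrary query with sensitivity vector $\Delta$ and a fixed $\eps\le1$, it satisfies pure differential privacy and, with high probability, answers the $i$-th coordinate with error $O(i\Delta_i\log\log n)$ for all $i$ simultaneously.
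\end{abstract}
\maketitle

\section{Introduction}

The standard way to release a vector-valued query privately is to compute it and add noise whose law is fixed in advance \citep{DMNS}. When the coordinates have sensitivities $\Delta_1,\dots,\Delta_d$, both the scale and the shape of the noise can be adapted to the vector $\Delta$. \citet{ZOZ} optimized the shape within the generalized Gaussian family. They reported variance reductions of roughly $5\%$ to $20\%$ over the classical shapes, and found that the gain depends on how unevenly the sensitivity is spread. Their study leads to three questions. What is the least error that any private mechanism can achieve for a given sensitivity vector? Does additive noise of some shape achieve it up to a constant, at least on large datasets? How do the answers depend on $\delta$ and on the imbalance of $\Delta$?

The balanced case is well understood. For $d$ counting queries on a large dataset, \citet{HT} showed that the error per query under pure differential privacy has order $d/\eps$. Building on \citet{BUV}, \citet{SU} proved a lower bound of order $\sqrt{d\log(1/\delta)}/\eps$ for $\delta$ between $e^{-d}$ and $n^{-1-\Omega(1)}$. \citet{GZ} used generalized Gaussian noise to approach this bound in the $\ell_\infty$ norm, and \citet{DK} and \citet{GKM} attained it. For unequal sensitivities, \citet{MK} optimized the scales of independent Laplace and Gaussian noise.

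Work on general linear queries suggests that additive noise should suffice once the dataset is large. \citet{BDKT} proved that it is optimal under pure differential privacy, up to a constant, when the mechanism must be accurate on inputs of every size. \citet{NTZ} treated mean squared error. For $n>d/\eps$ their mechanisms are additive and optimal up to polylogarithmic factors, and for smaller $n$ they post-process an additive mechanism. \citet{ENU} and \citet{NT} proved that Gaussian noise is nearly optimal for large datasets and among unbiased mechanisms, respectively. More recently, \citet{WBP} studied its asymptotic optimality among additive mechanisms, and \citet{HL} showed that binary tree mechanisms have optimal order for continual counting. In contrast, we obtain constant-factor bounds for every sensitivity vector at finite $n$, and these bounds show that a logarithmic loss of additive noise is real. To our knowledge, no such separation was known for $n\ge d/\eps$.

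The effect is easiest to describe for $\delta=0$. With additive noise, answering coordinate $i$ with error $\Delta_i/w_i$ uses an amount of order $w_i$ of the privacy budget, and these amounts add. For a general mechanism, only the $\log(\eps n)$ largest amounts add. Beyond these, it is necessary and sufficient that the $i$-th largest amount be $O(\eps/i)$.

The main results are as follows. In items (2) and (3) we assume $\eps\le1$, $\eps n\ge4$ and $0\le\delta\le1/(\eps n^2)$.
\begin{enumerate}
\item For $\eps\le1$, every query with sensitivity vector $\Delta$ has an $(\eps,0)$-differentially private mechanism whose errors are, with high probability, simultaneously $O(\kappa\, i\Delta_i/\eps)$. Here $\kappa=\log(2+\eps^{-1}\log(n+1))$ does not depend on $d$ (Theorem~\ref{thm:general}).
\item For counting queries we characterize the achievable vectors of coordinate errors up to a universal constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This gives the minimax error for every $\Delta$ and every absolute norm (Theorem~\ref{thm:minimax}).
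\item For $\eps n\ge d$ and each finite $m$, we give closed formulas for the order of the optimal $\ell_m$ error, both over all mechanisms and over mechanisms that see only the query value. The largest ratio of the two has order $\log(2+\min\{d,\log(\eps/\delta)\}/\log(\eps n))$ (Corollary~\ref{cor:gap}). For example, let $\Delta_i=i^{-3/2}$, $(\eps,\delta)=(1,0)$ and $n=d^{10}$. The minimax mean squared error has order $\log d$, while every additive mechanism, with any post-processing, has mean squared error at least of order $\log^3d$.
\end{enumerate}

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:upper} constructs the mechanism, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:minimax} compares the optimum with additive noise. Section~\ref{sec:conclusion} concludes. The longer calculations are in the appendices, and Table~\ref{tab:notation} lists the notation.

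\begin{table}[ht]
\small
\caption{Main notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n$, $d$, $\Delta$ & Number of records, query dimension and sensitivity vector.\\
$\lambda$, $L$, $r$ & $\delta/\eps$, $\lceil\log(\eps n)\rceil$ and $\lceil\log(\eps/\delta)\rceil$.\\
$w$, $w^*$ & Precision vector and its nonincreasing rearrangement.\\
$\Phi(w)$ & Privacy cost of $w$, defined in \eqref{eq:Phi}.\\
$D^S$ & The dataset $D$ with the records in $S$ erased.\\
$\mathcal R_m$, $\mathcal R_m^{\rm val}$ & Minimax $\ell_m$ error over all, and over value-based, mechanisms.\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and the Privacy Cost of a Precision Vector}\label{sec:setup}

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\asymp_mY$ if the constants may depend on $m$. Let $\clip(z)=\max\{-1,\min\{1,z\}\}$.

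\subsection{Differential privacy}
A dataset is an element $D=(x_1,\dots,x_n)$ of $\mathcal D^n$, and $\dist(D,D')$ is the number of positions at which $D$ and $D'$ differ. A mechanism $M$ is $(\eps,\delta)$-differentially private (DP) if
\[
\PP(M(D)\in E)\le e^\eps\,\PP(M(D')\in E)+\delta
\]
for all measurable $E$ whenever $\dist(D,D')\le1$. Put $\lambda=\delta/\eps$. Iterating the definition gives group privacy: for every measurable $\chi$ with values in $[0,1]$,
\begin{equation}\label{eq:group}
\E\chi(M(D))\le e^{k\eps}\,\E\chi(M(D'))+\lambda(e^{k\eps}-1)\qquad\text{if }\dist(D,D')\le k .
\end{equation}

\subsection{Queries and mechanisms}
A query $q:\mathcal D^n\to\R^d$ has \emph{sensitivity vector} $\Delta\in[0,\infty)^d$ if $|q_i(D)-q_i(D')|\le\Delta_i\dist(D,D')$ for all $i,D,D'$. It has \emph{unit sensitivity} if this holds with every $\Delta_i=1$. It is a \emph{sum query} if $q(D)=\sum_lg(x_l)$ for some $g:\mathcal D\to\R^d$. The main example is the \emph{weighted counting query}
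\[
q^\Delta_i(D)=\Delta_i\sum_{l=1}^nx_{l,i},\qquad \mathcal D=\{0,1\}^d .
\]
A mechanism is \emph{value-based} if the law of $M(D)$ depends on $D$ only through $q(D)$. This class contains every additive mechanism $q(D)+Z$, whatever the joint law of $Z$, and every post-processing of one.

\subsection{Precision vectors}
Our results on sum queries and counting queries use the following range of parameters. It contains all $\delta\le n^{-2}$, including $\delta=0$.

\begin{assumption}[Parameter range]\label{ass:range}
$0<\eps\le1$, $\eps n\ge4$ and $0\le\delta\le1/(\eps n^2)$.
\end{assumption}

Under this assumption, set
\[
L=\lceil\log(\eps n)\rceil,\qquad r=\lceil\log(\eps/\delta)\rceil,
\]
with $r=\infty$ if $\delta=0$. Then $2\le L\le r$, $r\ge3$, $e^{-r}\le\lambda\le e^{1-r}$ and $\lambda\le(\eps n)^{-2}\le1/16$.

A \emph{precision vector} $w\in[0,\infty)^d$ asks for error $\Delta_i/w_i$ in coordinate $i$, where $1/0=\infty$. Let $w_1^*\ge w_2^*\ge\cdots$ be its entries in nonincreasing order, followed by zeros. Define its \emph{privacy cost} by
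\begin{equation}\label{eq:Phi}
\Phi(w)=\sum_{i\le L}w_i^*+\max_{i\le r}\,i\,w_i^*+\Bigl(r\sum_{i>r}(w_i^*)^2\Bigr)^{1/2}.
\end{equation}
Here and below, a term with an empty range of indices is zero, also when $r=\infty$.

\section{The Trimmed Envelope Mechanism}\label{sec:upper}

We first attach to each dataset $D$ a function $f_D$ supported near $q(D)$. The mechanism then samples from a weighted upper envelope of these functions. The second step is a known device. It is a form of the inverse sensitivity mechanism \citep{MT,AD} and is close to the constructions of \citet{BCSZ} and \citet{HKMN}. The new part is the choice of $f_D$.

\subsection{From a growth bound to privacy}
Let $q$ have unit sensitivity, let $w\in(0,\infty)^d$ and let $0<\eps\le1$. A family $(f_D)_{D\in\mathcal D^n}$ of nonnegative lower semicontinuous functions on $\R^d$ is \emph{$w$-accurate} if $\int f_D\ge1/2$ and $f_D(y)=0$ unless $|y_i-q_i(D)|\le1/w_i$ for all $i$. For $s\ge0$, put
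\[
F_{D,s}=\sup\{f_{D'}:\eps\dist(D,D')\le s\}.
\]
Lower semicontinuity makes such suprema measurable.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $A\ge0$ and $R\in[2,\infty]$. Suppose that $(f_D)$ is $w$-accurate and that $\int F_{D,s}\le e^{A+s/4}$ for all $D$ and all finite $s\in[0,R]$. Then there is an $(\eps,11\eps e^{A-R/4})$-DP mechanism $M$ such that, for all $D$ and $s\ge0$,
\[
\PP\bigl(|M_i(D)-q_i(D)|>1/w_i+s/\eps\text{ for some }i\bigr)\le24e^{A-s/4}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:envelope}.
\end{proof}

\subsection{Splitting the privacy loss}
The functions $f_D$ are built from the density
\[
\varphi(u)=\cos^2(\pi u/2)\,\mathbf 1_{[-1,1]}(u).
\]
For $\theta\ge1$, define the nondecreasing function
\[
\psi_\theta(t)=\begin{cases}\theta t^2,&0\le t\le1/\theta,\\ \log(1+4t),&t>1/\theta.\end{cases}
\]
The next lemma bounds the likelihood ratio of two translates of $\varphi$ by two factors, one for each translate.

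\begin{lemma}[One-dimensional splitting]\label{lem:split}
For $\theta\ge1$ and $t>0$, there are an even function $\widehat\varphi\ge\varphi$ and a bounded odd function $\sigma$, continuous on $(-1,1)$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\varphi(u')\le\widehat\varphi(u)\exp\{\sigma(u)v-\sigma(u')v'\}$ whenever $u+v=u'+v'$ and $|v|,|v'|\le t$;
\item $\int\widehat\varphi\le\exp\{500\,\psi_\theta(t)\}$;
\item $\int\widehat\varphi\,e^{b\sigma}\le\exp\{200\,\theta\psi_\theta(t)\}\int\widehat\varphi$ whenever $|b|\le\theta t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

\subsection{Trimming and growth}
A dataset may have exponentially or infinitely many neighbours. However, two datasets that differ on a set $S$ of positions become equal when the records in $S$ are erased, and there are few sets to erase. Stability under deletions has been exploited for other private tasks, for example by \citet{RS} and \citet{GKKMMZ}. Here each dataset discards the noise values that are unusually well aligned with one of its own erasures. This removes less than half of the mass, and it controls all nearby datasets at once.

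\begin{proposition}[Growth of the trimmed family]\label{prop:growth}
Let $q$ have unit sensitivity, and let $w\in(0,\infty)^d$, $0<\eps\le1$ and $\theta\ge1$. There is a $w$-accurate family such that, for every $D$ and every integer $s\ge1$,
\begin{equation}\label{eq:growth}
\int F_{D,s}\le4s^2H_s^2\exp\Bigl\{1400\sum_{i=1}^d\psi_\theta(sw_i/\eps)\Bigr\},\qquad H_s=(n+1)^{s/(\eps\theta)} .
\end{equation}
If $q$ is a sum query and $\theta=1$, the same statement holds with $H_s=1+\eps n$.
\end{proposition}

\begin{proof}
Fix a record $o\in\mathcal D$. For $S\subseteq\{1,\dots,n\}$, let $D^S$ be $D$ with the records in $S$ replaced by $o$, and put
\[
v(D,S)=\bigl(w_i(q_i(D)-q_i(D^S))\bigr)_{i\le d}.
\]
Fix an integer $s\ge1$. Let $k=s/\eps$, $t_i=kw_i$ and $\Psi_s=\sum_i\psi_\theta(t_i)$. Then $|v_i(D,S)|\le t_i$ whenever $|S|\le k$. Apply Lemma~\ref{lem:split} with $t=t_i$ to obtain $\widehat\varphi_i$ and $\sigma_i$. For $u\in\R^d$, define
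\[
P(u)=\prod_i\varphi(u_i),\qquad \widehat P_s(u)=\prod_i\widehat\varphi_i(u_i),\qquad \boldsymbol\sigma_s(u)=(\sigma_i(u_i))_{i\le d},
\]
\[
W_{D,s}(u)=\max_{|S|\le k}\exp\langle\boldsymbol\sigma_s(u),v(D,S)\rangle .
\]

\emph{Step 1: a maximal inequality.} We claim that, for every $D$,
\begin{equation}\label{eq:maximal}
\int\widehat P_sW_{D,s}\le I_s:=H_se^{700\Psi_s}.
\end{equation}
Let $U$ have density proportional to $\widehat P_s$. By part (ii) of Lemma~\ref{lem:split}, it suffices to show that $\E W_{D,s}(U)\le H_se^{200\Psi_s}$. By part (iii),
\[
\E\exp\langle\boldsymbol\sigma_s(U),b\rangle\le e^{200\theta\Psi_s}\qquad\text{if }|b_i|\le\theta t_i\text{ for all }i.
\]
There are at most $(n+1)^k$ sets with $|S|\le k$. Hence
\[
\E W_{D,s}(U)\le\bigl(\E W_{D,s}(U)^\theta\bigr)^{1/\theta}\le(n+1)^{k/\theta}e^{200\Psi_s}.
\]
For a sum query we have $v(D,S)=\sum_{l\in S}v(D,\{l\})$. Convexity of the exponential, with weight $1/k$ on each $l\in S$ and the remaining weight on $0$, gives
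\[
W_{D,s}(u)\le1+\frac1k\sum_{l=1}^n\exp\langle\boldsymbol\sigma_s(u),k\,v(D,\{l\})\rangle .
\]
For $\theta=1$ the expectation is therefore at most $(1+n/k)e^{200\Psi_s}$, and $n/k\le\eps n$. This proves \eqref{eq:maximal} in both cases.

\emph{Step 2: trimming.} Define the open set
\[
G_D=\bigl\{u\in(-1,1)^d:W_{D,s}(-u)<4s^2I_s\text{ for }s=1,\dots,\lceil\eps n\rceil\bigr\}.
\]
Since $P$ is even and $P\le\widehat P_s$, Markov's inequality and \eqref{eq:maximal} give $\int_{G_D}P\ge1-\sum_{s\ge1}(4s^2)^{-1}>1/2$. Thus the functions
\[
f_D(y)=\Bigl(\prod_iw_i\Bigr)P(u)\mathbf 1_{G_D}(u),\qquad u_i=w_i(y_i-q_i(D)),
\]
form a $w$-accurate family.

\emph{Step 3: growth.} Let $s\le\lceil\eps n\rceil$, and let $D'$ differ from $D$ on a set $S$ with $|S|\le s/\eps$. Given $y$, let $u$ and $u'$ be the corresponding points for $D$ and $D'$. Since $D^S=(D')^S$,
\[
u+v(D,S)=u'+v(D',S).
\]
Apply part (i) of Lemma~\ref{lem:split} in each coordinate. As $\boldsymbol\sigma_s$ is odd,
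\[
P(u')\le\widehat P_s(u)\,W_{D,s}(u)\,W_{D',s}(-u').
\]
If $u'\in G_{D'}$, the last factor is at most $4s^2I_s$. Therefore
\[
f_{D'}(y)\le4s^2I_s\Bigl(\prod_iw_i\Bigr)\widehat P_s(u)W_{D,s}(u).
\]
The right side does not depend on $D'$. Taking the supremum over $D'$ and integrating gives $\int F_{D,s}\le4s^2I_s^2$, which is \eqref{eq:growth}. For $s\ge\lceil\eps n\rceil$, the left side of \eqref{eq:growth} is constant in $s$ and the right side is nondecreasing.
\end{proof}

Two elementary estimates are used with this proposition. For $x>0$,
\begin{equation}\label{eq:harmonic}
\sum_{i\ge1}\psi_\theta(x/i)\le x\int_0^\theta\log\Bigl(1+\frac4z\Bigr)dz+\theta x^2\sum_{i\ge\theta x}\frac1{i^2}\le x(3+4\log\theta)+2x\le5x(1+\log\theta).
\end{equation}
For real $s\ge0$, the integer $s'=\max\{1,\lceil s\rceil\}$ is at most $s+1$, and
\begin{equation}\label{eq:round}
4(s')^2e^{s'/8}\le4(s+1)^2e^{(s+1)/8}\le e^{6+s/4}.
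\end{equation}

\subsection{Arbitrary queries}

\begin{theorem}[A dimension-free bound for every query]\label{thm:general}
Let $0<\eps\le1$, let $q:\mathcal D^n\to\R^d$ have sensitivity vector $\Delta$, and put $\kappa=\log(2+\eps^{-1}\log(n+1))$. There is an $(\eps,0)$-DP mechanism $M$ such that, for every $D$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|M_i(D)-q_i(D)|\le\frac{C\Delta_i}{\eps}\Bigl(\kappa\,i+\log\frac1\beta\Bigr)\qquad\text{for all }i=1,\dots,d .
\]
\end{theorem}
\begin{proof}
Coordinates with $\Delta_i=0$ are constant. After rescaling the others, we may assume unit sensitivity. Put $B=2\cdot10^5$ and take
\[
\theta=\frac{32\log(n+1)}\eps,\qquad w_i=\frac{\eps}{B(1+\log\theta)\,i}.
\]
Then $H_s^2=e^{s/16}$, and \eqref{eq:harmonic} bounds the sum in \eqref{eq:growth} by $5s/B$. Hence $\int F_{D,s}\le4s^2e^{s/8}$ for all integers $s\ge1$. By \eqref{eq:round}, Lemma~\ref{lem:envelope} applies with $A=6$ and $R=\infty$. Finally, $1+\log\theta\le C\kappa$.
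\end{proof}

\subsection{Sum queries}

\begin{theorem}[Achievable precision vectors]\label{thm:upper}
Under Assumption~\ref{ass:range}, let $q$ be a sum query with sensitivity vector $\Delta$, and let $\Phi(w)\le\eps$. There is an $(\eps,\delta)$-DP mechanism $M$ such that, for every $D$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|M_i(D)-q_i(D)|\le C\log(e/\beta)\,\Delta_i\min\{n,1/w_i\}\qquad\text{for all }i=1,\dots,d .
\]
\end{theorem}
\begin{proof}
Assume unit sensitivity and $w=w^*$. The value $q_i(D)$ lies within $n$ of $q_i(o,\dots,o)$. Projecting any answer onto this interval makes its error at most $2n$ and does not increase it. We may therefore discard the coordinates with $w_i=0$ and aim for the bound $C\log(e/\beta)/w_i$. We run two independent mechanisms, applying the results above with $\eps/2$ in place of $\eps$.

The first mechanism answers the coordinates $i\le L$. Let $f_D$ be the uniform density on the open box with centre $(q_i(D))_{i\le L}$ and half-widths $8/w_i$. Then
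\[
\int F_{D,s}\le\prod_{i\le L}\Bigl(1+\frac{sw_i}{4\eps}\Bigr)\le e^{s/4}.
\]
Lemma~\ref{lem:envelope} with $A=0$ and $R=\infty$ gives an $(\eps/2,0)$-DP mechanism. With probability at least $1-\beta/2$ its errors are at most $8/w_i+C\log(e/\beta)/\eps$. This suffices because $w_i\le\eps$.

For the second mechanism, apply Proposition~\ref{prop:growth} to the vector $w/B$, with $B=2\cdot10^5$ and $\theta=1$. Let $R=32r$, let $s\le R$ be a positive integer, and put $x=2s/B\le r$. The arguments of $\psi_1$ in \eqref{eq:growth} are $t_i=xw_i/\eps$. Since $\Phi(w)\le\eps$, we have $t_i\le x/i$ for $i\le r$ and $\sum_{i>r}t_i^2\le x^2/r$. By \eqref{eq:harmonic} and the inequality $\psi_1(t)\le2t^2$,
\[
\sum_i\psi_1(t_i)\le5x+2x^2/r\le14s/B .
\]
Hence $\int F_{D,s}\le4s^2(1+\eps n)^2e^{s/8}$. We have $6+2\log(1+\eps n)\le6L$, so by \eqref{eq:round} Lemma~\ref{lem:envelope} applies with $A=6L$. The resulting mechanism is $(\eps/2,\delta)$-DP, because
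\[
11(\eps/2)e^{6L-8r}\le\eps e^{-r}\le\delta .
\]
With probability at least $1-\beta/2$ its errors are at most $B/w_i+C(L+\log(1/\beta))/\eps$. We use it for the coordinates $i>L$, where $w_i\le\eps/L$. The two mechanisms together are $(\eps,\delta)$-DP.
\end{proof}

\section{The Lower Bound for Counting Queries}\label{sec:lower}

The converse of Theorem~\ref{thm:upper} holds on average over one random dataset. Because the same distribution serves all coordinates, the bounds can later be combined in any absolute norm.

\begin{theorem}[Necessity of the privacy cost]\label{thm:lower}
Under Assumption~\ref{ass:range}, there is a random dataset $D$ in $(\{0,1\}^d)^n$ with the following property. For every $(\eps,\delta)$-DP mechanism $M$ with values in $\R^d$, there is $w\in[0,\infty)^d$ with $\Phi(w)\le\eps$ and
\[
\E\Bigl|M_i(D)-\sum_{l=1}^nx_{l,i}\Bigr|\ge c\min\{n,1/w_i\}\qquad\text{for all }i=1,\dots,d.
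\]
\end{theorem}

\subsection{The random dataset}
Recode bits as signs. Records then lie in $\{\pm1\}^d$, and after an affine change of its output $M$ estimates $\Sigma(D)=\sum_lx_l$. This only doubles the errors. The dataset consists of independent blocks. Block $j$ contains $N_j$ random sign vectors, each repeated $k_j$ times.

In block $0$ the vectors are independent and uniform, with
\[
k_0=\lfloor1/\eps\rfloor\ge\frac1{2\eps},\qquad N_0=\Bigl\lfloor\frac n{2k_0}\Bigr\rfloor\ge\frac{\eps n}4 .
\]
If $\eps n<10^4$, there are no other blocks. Otherwise let $J$ be the largest power of two not exceeding $\min\{r/4,\eps n/700\}$, and note that $J\ge L/8$. For $j=1,2,4,\dots,J$, set
\[
n_j=\frac n8\sqrt{\frac jJ},\qquad k_j=\lfloor j/\eps\rfloor\ge\frac j{2\eps},\qquad N_j=\lfloor n_j/k_j\rfloor .
\]
Then $84\le N_j\le\eps n/4$ and $k_jN_j\ge n_j/2$. To generate block $j$, draw a vector $\xi$ uniformly from $[-1,1]^d$, afresh for each block. Given $\xi$, draw all signs independently, with mean $\xi_i$ in coordinate $i$. Since $\sum_jn_j\le n/2$, the blocks use at most $n$ positions. Fill the rest with a fixed record.

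Write $Z=M(D)-\Sigma(D)$ and $a_i=\E|Z_i|\in[0,\infty]$.

\subsection{Constraints from the individual blocks}
On a set of about $L/3$ coordinates, block $0$ contains all sign patterns almost equally often. This is why the $L$ largest precisions add.

\begin{lemma}[The largest precisions]\label{lem:head}
We have $a_i\ge1/(16\eps)$ for every $i$. Moreover, $\sum_{i\in I}1/a_i\le C\eps$ for every set $I$ of at most $L$ coordinates.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:head}.
\end{proof}

The other blocks are analyzed by fingerprinting with random biases \citep{BUV,DSSUV}, combined with group privacy as in \citet{SU}.

\begin{lemma}[Precisions at scale $j$]\label{lem:tail}
If $\eps n\ge10^4$, then for $j=1,2,4,\dots,J$,
\[
\sum_{i:\,a_i\le n_j/168}\min\Bigl\{1,\frac j{\eps a_i}\Bigr\}^2\le C(j+L).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\subsection{Combining the scales}
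\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\eps n<10^4$, Lemma~\ref{lem:head} gives $a_i\ge cn$, and we take $w=0$. Otherwise put $w_i=1/a_i$ if $a_i\le n/1344$, and $w_i=0$ if not. Then $a_i\ge\min\{n/1344,1/w_i\}$. Since $\Phi$ is homogeneous, it suffices to prove that $\Phi(w)\le C\eps$.

Define the nondecreasing function $Q(j)=\sum_i\min\{1,jw_i/\eps\}^2$. We claim that there is a universal constant $C_1\ge1$ such that
\begin{equation}\label{eq:Q}
Q(j)\le C_1j\qquad\text{for all real }j\text{ with }L\le j\le r .
\end{equation}
For $j=J$, the sum in Lemma~\ref{lem:tail} covers the support of $w$. Hence $Q(J)\le C(J+L)\le CJ$.

Let $j<J$ be a power of two. A coordinate omitted from the sum in Lemma~\ref{lem:tail} satisfies $w_i\le1344\sqrt{J/j}\,/n\le2\eps/\sqrt{jJ}$. For such a coordinate,
\[
(jw_i/\eps)^2\le\frac{4j}J\min\{1,Jw_i/\eps\}^2 .
\]
Therefore $Q(j)\le C(j+L)+4jQ(J)/J\le C(j+L)$. Rounding up to a power of two proves \eqref{eq:Q} for $j\le J$.

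Now let $J<j\le r$. If $J>r/8$, then $Q(j)\le64Q(J)$. If not, then $J>\eps n/1400$. In that case $Jw_i/\eps\ge0.96$ on the support of $w$, and so $Q(j)\le2Q(J)$. This proves \eqref{eq:Q}.

It remains to bound the three terms of $\Phi(w)$. The first is at most $C\eps$ by Lemma~\ref{lem:head}. This also gives $iw_i^*\le C\eps$ for $i\le2C_1L$. If $2C_1L<i\le r$, apply \eqref{eq:Q} with $j=i/(2C_1)$. It shows that at most $i/2$ entries of $w$ are at least $\eps/j$, so $iw_i^*\le2C_1\eps$. Finally, suppose that $r<\infty$. At most $C_1r$ entries are at least $\eps/r$, and hence
\[
\sum_{i>r}(w_i^*)^2\le C_1r(w_r^*)^2+(\eps/r)^2Q(r)\le C\eps^2/r .\qedhere
\]
\end{proof}

\section{Minimax Error and the Cost of Additive Noise}\label{sec:minimax}

\subsection{Absolute norms}
A norm on $\R^d$ is \emph{absolute} if $\|z\|$ depends only on $|z_1|,\dots,|z_d|$. Such a norm is nondecreasing in each $|z_i|$.

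\begin{theorem}[Minimax error]\label{thm:minimax}
Under Assumption~\ref{ass:range}, for every $\Delta\in[0,\infty)^d$ and every absolute norm,
\[
\inf_M\,\max_D\,\E\|M(D)-q^\Delta(D)\|\asymp\inf_{\Phi(w)\le\eps}\bigl\|\bigl(\Delta_i\min\{n,1/w_i\}\bigr)_{i\le d}\bigr\|,
\]
where the first infimum is over all $(\eps,\delta)$-DP mechanisms.
\end{theorem}
\begin{proof}
The upper bound follows by integrating the tail bound in Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} to the mechanism with coordinates $M_i/\Delta_i$, using $0$ where $\Delta_i=0$. Then use Jensen's inequality in the form $\E\|Z\|\ge\|(\E|Z_i|)_{i\le d}\|$.
\end{proof}

The errors in Theorem~\ref{thm:upper} have exponential tails. Hence the results of this section for the $\ell_m$ norm, $m<\infty$, also hold for the absolute moment criterion $(\sum_i\E|M_i(D)-q_i^\Delta(D)|^m)^{1/m}$, with constants depending on $m$.

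\subsection{Explicit rates}
From now on let $\Delta_1\ge\dots\ge\Delta_d\ge0$, and write $\Delta_{a:b}=(\Delta_i)_{a\le i\le\min\{b,d\}}$. Let $\mathcal R_m$ be the minimax error in Theorem~\ref{thm:minimax} for the $\ell_m$ norm. Let $\mathcal R_m^{\rm val}$ be the same quantity with the infimum restricted to value-based mechanisms. For $m=\infty$, the exponents $m/(m+1)$ and $2m/(m+2)$ below are read as $1$ and $2$.

\begin{theorem}[All mechanisms]\label{thm:explicit}
Under Assumption~\ref{ass:range}, if $\eps n\ge d$ and $1\le m\le\infty$, then
\[
\mathcal R_m\asymp\frac1\eps\Bigl(\|\Delta_{1:L}\|_{\frac m{m+1}}+\bigl\|(i\Delta_i)_{L<i\le\min\{r,d\}}\bigr\|_m+\sqrt r\,\|\Delta_{r+1:d}\|_{\frac{2m}{m+2}}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

\begin{theorem}[Value-based mechanisms]\label{thm:value}
Under Assumption~\ref{ass:range}, if $\eps n\ge d$ and $1\le m<\infty$, then
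\[
\mathcal R_m^{\rm val}\asymp_m\frac1\eps\Bigl(\|\Delta_{1:r}\|_{\frac m{m+1}}+\sqrt r\,\|\Delta_{r+1:d}\|_{\frac{2m}{m+2}}\Bigr).
\]
The upper bound is attained by independent Laplace noise on the coordinates $i\le r$ and independent Gaussian noise on the others. The lower bound holds with a universal constant, also for $m=\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\subsection{The largest gap}

\begin{corollary}[Cost of additive noise]\label{cor:gap}
Under Assumption~\ref{ass:range}, if $\eps n\ge d$ and $1\le m<\infty$, then
\[
\sup_{\Delta\ne0}\frac{\mathcal R_m^{\rm val}}{\mathcal R_m}\asymp_m\log\Bigl(2+\frac{\min\{d,\log(\eps/\delta)\}}{\log(\eps n)}\Bigr).
\]
The same holds with additive mechanisms in place of value-based mechanisms.
\end{corollary}
\begin{proof}
Put $\rho=\min\{d,r\}$ and $G=\sum_{i\le\rho}(i+L)^{-1}$. The right side has order $1+G$. By H\"older's inequality,
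\[
\|\Delta_{L+1:\rho}\|_{\frac m{m+1}}\le\bigl\|(i\Delta_i)_{L<i\le\rho}\bigr\|_m\sum_{L<i\le\rho}\frac1i\le2G\,\bigl\|(i\Delta_i)_{L<i\le\rho}\bigr\|_m .
\]
The quasi-norm $\|\cdot\|_{m/(m+1)}$ satisfies the triangle inequality up to a factor $2$. Theorems~\ref{thm:explicit} and~\ref{thm:value} now give the upper bound.

For the lower bound, take $\Delta_i=(i+L)^{-1-1/m}$ for $i\le\rho$ and $\Delta_i=0$ otherwise. Then $\eps\mathcal R_m^{\rm val}\ge cG^{1+1/m}$ and $\eps\mathcal R_m\le C(1+G^{1/m})$. The ratio is therefore at least $cG$ when $G\ge1$, and it is always at least $1$. The last assertion holds because the upper bound in Theorem~\ref{thm:value} is attained by additive noise.
\end{proof}

In this range, additive noise is thus optimal up to a constant for every $\Delta$ exactly when $\min\{d,\log(\eps/\delta)\}=O(\log(\eps n))$.

\begin{remark}[Two examples]
Let $(\eps,\delta)=(1,0)$ and $4\le d\le n\le e^d$. For $\Delta_i=i^{-3/2}$,
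\[
\mathcal R_2^2\asymp\log d+(\log\log n)^3,\qquad(\mathcal R_2^{\rm val})^2\asymp\log^3d .
\]
For $\Delta_i=1/i$, we have $\mathcal R_\infty\asymp\log\log n$ and $\mathcal R_\infty^{\rm val}\ge c\log d$. The second example shows that the factor $\kappa$ in Theorem~\ref{thm:general} has the optimal order when $\eps=1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:range}, the functional $\Phi$ describes the achievable errors for weighted counting queries up to universal constants. For $\eps n\ge d$ and a fixed moment criterion, this settles the order of the gain available from the design of the noise. Once coordinate-wise scales are allowed, no joint noise law improves on a combination of Laplace and Gaussian noise by more than a constant factor. A mechanism that inspects the individual records can gain an unbounded factor when $\Delta$ is unbalanced and $\delta$ is very small.

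Several questions remain. Our constants are large and have not been optimized, and we do not know how to sample from the envelope in polynomial time. The range $\delta>1/(\eps n^2)$ is not treated. For queries that are not sums, Theorem~\ref{thm:general} does not characterize all achievable precision vectors. It would also be useful to find the analogue of $\Phi$ for sensitivity sets other than boxes.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}
Put $\omega(s)=(e^{-s/2}-e^{-R/2})_+$ and
\[
g_D=\sup_{D'}\,\omega\bigl(\eps\dist(D,D')\bigr)f_{D'},\qquad\Gamma_D=\int g_D .
\]
Since $\omega(0)\ge1/2$ and $g_D\le F_{D,\min\{R,\eps n\}}$, we have $1/4\le\Gamma_D<\infty$. Let $M(D)$ have density $g_D/\Gamma_D$.

The function $\omega$ is nonincreasing, vanishes for $s\ge R$, and satisfies
\[
\omega(s)\le e^{\eps/2}\omega(s+\eps)+(e^{\eps/2}-1)e^{-R/2}.
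\]
Hence, if $\dist(D,\widetilde D)\le1$,
\[
g_D\le e^{\eps/2}g_{\widetilde D}+\eps e^{-R/2}F_{D,R},
\]
where the last term is absent for $R=\infty$. That term has integral at most $\gamma=\eps e^{A-R/4}$. Exchanging the two datasets gives $\Gamma_{\widetilde D}\le e^{\eps/2}\Gamma_D+\gamma$. For measurable $E$, it follows that
\[
\PP(M(D)\in E)\le\frac{e^{\eps/2}(e^{\eps/2}\Gamma_D+\gamma)\,\PP(M(\widetilde D)\in E)+\gamma}{\Gamma_D}\le e^\eps\,\PP(M(\widetilde D)\in E)+11\gamma .
\]

Suppose that $|y_i-q_i(D)|>1/w_i+s/\eps$ for some $i$. Then only datasets $D'$ with $s<\eps\dist(D,D')\le R$ contribute to $g_D(y)$. Group them according to the integer $l\ge0$ for which $s+l<\eps\dist(D,D')\le s+l+1$. The probability of all such $y$ is at most
\[
4\sum_{l\ge0}e^{-(s+l)/2}e^{A+(s+l+1)/4}\le24e^{A-s/4}.
\]
This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
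If $\theta t>1$, take $\sigma=0$ and $\widehat\varphi(u)=\max_{|z|\le2t}\varphi(u+z)$. Since $\varphi$ is even and unimodal with maximum $1$, we have $\int\widehat\varphi=1+4t$. All three claims follow.

Now let $\tau=\theta t\le1$, so that $t\le\tau$. The function $\varphi$ is continuously differentiable on $\R$, its derivative is $5$-Lipschitz, and $(\varphi')^2\le10\varphi$. Put $\sigma=\tau^{-1}\clip(\tau\varphi'/\varphi)$ on $(-1,1)$ and $\sigma=0$ elsewhere. Then
\[
|\sigma|\le1/\tau,\qquad\varphi\sigma^2\le10,\qquad|\varphi'-\varphi\sigma|\le\tfrac52\tau .
\]
The last bound uses $(z-1/\tau)_+\le\tau z^2/4$ with $z=|\varphi'|/\varphi$. For $|v|\le t$ we have $|\sigma v|\le1$, and hence $|e^{\sigma v}-1-\sigma v|\le\sigma^2v^2$. Taylor's formula gives, for every $u\in\R$,
\begin{equation}\label{eq:taylor}
\bigl|\varphi(u+v)-\varphi(u)e^{\sigma(u)v}\bigr|\le\tfrac52t^2+\tfrac52\tau t+10t^2\le15\tau t .
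\end{equation}
Set $\widehat\varphi=\varphi+82\tau t\,\mathbf 1_{[-3,3]}$.

For (i), we may assume that $|u'|<1$, so that $|u|\le3$. Apply \eqref{eq:taylor} twice and use $e^{\sigma(u)v}\ge1/e$ to obtain
\[
\varphi(u')e^{\sigma(u')v'}\le\varphi(u+v)+15\tau t\le\varphi(u)e^{\sigma(u)v}+30\tau t\le\widehat\varphi(u)e^{\sigma(u)v}.
\]
Part (ii) follows from $\int\widehat\varphi=1+492\,\theta t^2$. For (iii), note that $\int\widehat\varphi\sigma^2\le20+164t/\tau\le184$. By symmetry, and since $|b\sigma|\le1$,
\[
\int\widehat\varphi\,e^{b\sigma}=\int\widehat\varphi\cosh(b\sigma)\le\int\widehat\varphi+184\tau^2\le e^{200\tau^2}\int\widehat\varphi .
\]
Finally, $\tau^2=\theta\psi_\theta(t)$.

\section{Proofs for Section~\ref{sec:lower}}

\subsection{A decoding inequality}
A \emph{decoder} is a measurable map $\chi:\R^\ell\times\{\pm1\}^\ell\to[0,1]$ such that $\sum_h\chi(y,h)=1$ for every $y$.

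\begin{lemma}\label{lem:decode}
Let $U$ be a random vector in $\R^\ell$ with $\alpha_i=\E|U_i|<\infty$. If $\sum_h\E\chi(U+h,h)\le13$ for every decoder $\chi$, then $\sum_i(1+2\alpha_i)^{-1}\le11$.
\end{lemma}
\begin{proof}
Put $b_i=1+2\alpha_i$ and $\chi(y,h)=\prod_i\frac12\bigl(1+h_i\clip(y_i/b_i)\bigr)$. Then
\[
\sum_h\chi(U+h,h)=\prod_i\Bigl(1+\tfrac12\clip\frac{U_i+1}{b_i}-\tfrac12\clip\frac{U_i-1}{b_i}\Bigr).
\]
Every factor is at least $1$. The $i$-th factor equals $1+1/b_i$ when $|U_i|\le2\alpha_i$, an event of probability at least $1/2$. By Jensen's inequality,
\[
\log13\ge\tfrac12\sum_i\log(1+1/b_i)\ge\tfrac14\sum_i1/b_i .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:head}}\label{app:head}
Choose one of the $N_0$ vectors of block $0$ uniformly at random, and call it $h$. Let $D^\circ$ be $D$ with the $k_0$ copies of this vector replaced by a fixed record. Put $\Sigma^-=\Sigma(D)-k_0h$, $U=Z/k_0$, $\alpha_i=a_i/k_0$, and
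\[
Y=\frac{M(D)-\Sigma^-}{k_0}=U+h,\qquad Y^\circ=\frac{M(D^\circ)-\Sigma^-}{k_0}.
\]
The vector $h$ is uniform and independent of $Y^\circ$. Apply \eqref{eq:group} conditionally on $D$ and the chosen index. For every $\chi$ with values in $[0,1]$, this gives
\begin{equation}\label{eq:test}
\E\chi(Y,h)\le e\,\E\chi(Y^\circ,h)+2\lambda,
\end{equation}
and the same inequality with $Y$ and $Y^\circ$ exchanged. In particular,
\[
\tfrac12\le\PP(h_iY_i^\circ\le0)\le e\,\PP(|U_i|\ge1)+2\lambda\le e\alpha_i+\tfrac18 .
\]
Thus $\alpha_i\ge1/8$ and $a_i\ge1/(16\eps)$.

Next let $I$ consist of $\ell\le\lceil L/3\rceil$ coordinates with $a_i<\infty$, and restrict all vectors to $I$. Note that $8^\ell\le2^{L+2}\le8\eps n$. Given $D$ and $M(D)$, the law of $h$ is the empirical law $\nu$ of the $N_0$ restricted vectors. By the Cauchy--Schwarz inequality,
\[
\sum_{g\in\{\pm1\}^\ell}\E|\nu(g)-2^{-\ell}|\le\sqrt{2^\ell/N_0}.
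\]
Hence every decoder satisfies
\[
\E\chi(Y,h)\ge2^{-\ell}\sum_g\E\chi(U+g,g)-\sqrt{2^\ell/N_0},\qquad\E\chi(Y^\circ,h)=2^{-\ell}.
\]
By \eqref{eq:test},
\[
\sum_g\E\chi(U+g,g)\le e+2^{\ell+1}\lambda+\sqrt{8^\ell/N_0}\le e+4+\sqrt{32}<13 .
\]
Since $1+2\alpha_i\le10\alpha_i$, Lemma~\ref{lem:decode} gives $\sum_{i\in I}1/a_i\le110/k_0\le220\eps$. Coordinates with $a_i=\infty$ contribute nothing, and any $L$ of the others are covered by three such sets $I$.

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Write $k=k_j$ and $N=N_j$, and let $\xi$ be the bias vector of block $j$. Let $I=\{i:a_i\le n_j/168\}$, which we may assume to be nonempty. For $i\in I$ put $b_i=\max\{a_i,k\}$. Then $b_i\le kN/84$. Let $V=\sum_{i\in I}b_i^{-2}$. Since $j/\eps\le2k$, it suffices to prove that $k^2V\le C(j+L)$.

Choose one of the $N$ vectors of block $j$ uniformly at random, and call it $h$. Let $D^\circ$ be $D$ with its $k$ copies replaced by a fixed record, and put $\Sigma^-=\Sigma(D)-kh$. Define
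\[
\zeta_i(z)=\clip\Bigl(\frac z{7b_i}\Bigr),\qquad T(y)=\sum_{i\in I}\frac1{b_i}\,\zeta_i(y_i-\Sigma_i^-)\,(h_i-\xi_i).
\]

We first bound $T(M(D))$ from below. We have $M(D)-\Sigma^-=Z+kh$. Because $h_i-\xi_i$ has the sign of $h_i$, the product
\[
\bigl(\zeta_i(Z_i+kh_i)-\zeta_i(Z_i)\bigr)(h_i-\xi_i)
\]
is nonnegative. It equals $k|h_i-\xi_i|/(7b_i)$ when $|Z_i|\le6b_i$. Now $\E|h_i-\xi_i|=\E(1-\xi_i^2)=2/3$, $|h_i-\xi_i|\le2$ and $\PP(|Z_i|>6b_i)\le1/6$. The product therefore has expectation at least $k/(21b_i)$.

Let $\bar h$ be the average of the $N$ vectors of the block. Given $D$ and $M(D)$, the mean of $h_i$ is $\bar h_i$. By Laplace's rule of succession, the mean of $\xi_i$ is $N\bar h_i/(N+2)$. Hence
\[
\bigl|\E\,\zeta_i(Z_i)(h_i-\xi_i)\bigr|\le\frac2{N+2}\le\frac k{42b_i}.
\]
Summing over $I$ gives $\E T(M(D))\ge\mu:=kV/42$. Also $T\le2\sum_{i\in I}1/b_i\le N\mu$ everywhere. It follows that
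\[
\PP\bigl(T(M(D))\ge\mu/2\bigr)\ge\frac1{2N}.
\]

On the other hand, given $\xi$, $\Sigma^-$ and $M(D^\circ)$, the signs $h_i$ are independent with means $\xi_i$. Hoeffding's inequality gives $\PP(T(M(D^\circ))\ge\mu/2)\le e^{-\mu^2/(8V)}$. Apply \eqref{eq:group} conditionally on $\xi$, $D$ and the chosen index. Since $k\eps\le j$,
\[
\frac1{2N}\le e^{j-\mu^2/(8V)}+\lambda e^j .
\]
The last term is at most $1/(4N)$. This is clear if $\lambda=0$. Otherwise, since $j\le r/4$,
\[
4N\lambda e^j\le\eps n\,\lambda\,(e/\lambda)^{1/4}\le(e\lambda)^{1/4}\le1 .
\]
Therefore $\mu^2/(8V)\le j+\log(4N)\le j+L$. Since $\mu^2/V=k^2V/42^2$, the lemma follows.

\section{Proofs for Section~\ref{sec:minimax}}

Both proofs use H\"older's inequality and its equality case in the following form. For a nonnegative vector $z$, $p\in\{1,2\}$ and $\eta>0$, with the convention $0/0=0$,
\begin{equation}\label{eq:holder}
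\min_{\|w\|_p\le\eta}\bigl\|(z_i/w_i)_i\bigr\|_m=\frac{\|z\|_b}\eta,\qquad\frac1b=\frac1m+\frac1p .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
We estimate the infimum in Theorem~\ref{thm:minimax}. For the lower bound, let $\Phi(w)\le\eps$ and put $\widetilde w_i=w_i+1/n$. Then $\Phi(\widetilde w)\le\eps+3d/n\le4\eps$ and $\min\{n,1/w_i\}\ge1/\widetilde w_i$. By the rearrangement inequality, sorting $\widetilde w$ into nonincreasing order does not increase $\|(\Delta_i/\widetilde w_i)_i\|_m$. After sorting,
\[
\|\widetilde w_{1:L}\|_1\le4\eps,\qquad\widetilde w_i\le4\eps/i\quad(i\le r),\qquad\|\widetilde w_{r+1:d}\|_2\le4\eps/\sqrt r .
\]
Together with \eqref{eq:holder}, these three constraints give the three terms in the theorem.

For the upper bound, take $w_i=\eps/i$ for $L<i\le r$. On the coordinates $i\le L$, take the minimizer in \eqref{eq:holder} with $p=1$ and $\eta=\eps$. On the coordinates $i>r$, take the minimizer with $p=2$ and $\eta=\eps/\sqrt r$. Any $L$ entries of $w$ have sum at most $3\eps$. For $i\le r$, the number of entries that are at least $4\eps/i$ is at most $i/4+i/4+i^2/(16r)<i$, so $iw_i^*\le4\eps$. Finally, $\sum_{i>r}(w_i^*)^2\le\sum_{i>r}w_i^2\le\eps^2/r$. Hence $\Phi(w/8)\le\eps$, and the vector $w/8$ gives the stated bound.

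\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}
For the upper bound, release the coordinates with $\Delta_i=0$ exactly. On the others, choose $w$ from \eqref{eq:holder} with $\|w_{1:r}\|_1\le\eps$ and $\|w_{r+1:d}\|_2\le\eps/\sqrt r$. Laplace noise with scale $2\Delta_i/w_i$ on the coordinates $i\le r$ is $(\eps/2,0)$-DP. On the coordinates $i>r$, use Gaussian noise with standard deviation $6\Delta_i/w_i$. For a nonzero shift, its privacy loss is $X\sim N(\mu^2/2,\mu^2)$ with $0<\mu\le\eps/(6\sqrt r)$. Its hockey-stick divergence at $\eps/2$ is
\[
\E(1-e^{\eps/2-X})_+\le\E(X-\eps/2)_+\le\mu e^{-\eps^2/(32\mu^2)}\le\eps e^{-r}\le\delta .
\]
The combined noise $Z$ is thus $(\eps,\delta)$-DP. The error bound follows from $\E\|Z\|_m\le(\sum_i\E|Z_i|^m)^{1/m}$.

For the lower bound, put $b=m/(m+1)$ and $\rho=\min\{d,r\}$. Since $\mathcal R_m^{\rm val}\ge\mathcal R_m$, Theorem~\ref{thm:explicit} gives
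\begin{equation}\label{eq:easy}
\|\Delta\|_m+\sqrt r\,\|\Delta_{r+1:d}\|_{\frac{2m}{m+2}}\le C\eps\mathcal R_m^{\rm val}.
\end{equation}
It remains to bound $\|\Delta_{1:\rho}\|_b$. If $\rho<16$, it is at most $16\|\Delta\|_m$, and we are done. Otherwise let $\ell=\lfloor\rho/16\rfloor\ge\rho/32$. Since $\Delta$ is nonincreasing and $b\ge1/2$, we have $\|\Delta_{1:\rho}\|_b\le32^2\|\Delta_{1:\ell}\|_b$.

Let $M$ be a value-based $(\eps,\delta)$-DP mechanism whose worst-case expected $\ell_m$ error $\mathcal E$ is finite. Put $k=\lfloor1/\eps\rfloor$ and $N=\lfloor n/(2k)\rfloor\ge\eps n/4\ge4\ell$. To each $x\in\{-N,\dots,N\}^\ell$, associate the vector of counts with entries $k(N+x_i)$ for $i\le\ell$ and $0$ for $i>\ell$. The law of $M$ is determined by these counts. For $i\le\ell$, put $Y_i(x)=M_i/(k\Delta_i)-N$, or $Y_i(x)=0$ if $\Delta_i=0$.

Any two count vectors at $\ell_\infty$ distance at most $k$ come from some pair of datasets at distance at most $k$, since in each coordinate the differing bits can be placed in the first $k$ records. By \eqref{eq:group},
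\[
\E\chi(Y(x))\le e\,\E\chi(Y(x'))+2\lambda\qquad\text{if }\|x-x'\|_\infty\le1\text{ and }0\le\chi\le1 .
\]

Draw $X$ from the law $\pi(x)\propto e^{-\|x\|_\infty}$ on $\{-N,\dots,N\}^\ell$, and put $U=Y(X)-X$ and $\alpha_i=\E|U_i|$. With $z=N/\ell\ge4$,
\[
\PP(\|X\|_\infty=N)\le\frac{(2N+1)^\ell e^{-N}}{(2\ell+1)^\ell e^{-\ell}}\le(ze^{1-z})^\ell\le2^{-\ell}.
\]
Let $\chi$ be a decoder and let $h\in\{\pm1\}^\ell$. If $\|x\|_\infty<N$, then $x'=x-h$ lies in the grid and $\pi(x)\le e\,\pi(x')$. Therefore
\[
\E\chi(U+h,h)=\sum_x\pi(x)\,\E\chi\bigl(Y(x)-(x-h),h\bigr)\le e^2\,\E\chi(U,h)+2\lambda+2^{-\ell}.
\]
Since $2^\ell\lambda\le1$, the sum of the right side over $h$ is at most $e^2+3<13$. Lemma~\ref{lem:decode} gives $\sum_{i\le\ell}(1+2\alpha_i)^{-1}\le11$. By Jensen's inequality, $k\|(\Delta_i\alpha_i)_{i\le\ell}\|_m\le\mathcal E$. Hence, by \eqref{eq:holder},
\[
\|\Delta_{1:\ell}\|_b\le11\bigl\|(\Delta_i(1+2\alpha_i))_{i\le\ell}\bigr\|_m\le11\|\Delta\|_m+44\,\eps\mathcal E .
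\]
Taking the infimum over $M$ and using \eqref{eq:easy} completes the proof.

\end{document}
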